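\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ind}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Lipschitz Stable Rank Adaption in Hierarchical Tensor Formats\\ with Polylogarithmic Rank Overhead}
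\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank reduction should be accurate, return small ranks, and react mildly to perturbations of its input, also where the rank changes. For matrices, soft thresholding does all three. For tensors of order $d$, soft thresholding loses a factor polynomial in $d$, while the known reduction with constants independent of $d$ comes without a Lipschitz bound.
We prove that a polynomial loss is unavoidable for every nonexpansive map, and hence for the proximal map of every convex regularizer. We then prove that, in the Tucker and balanced hierarchical Tucker formats, it disappears at any Lipschitz constant $1+\delta>1$.
We construct a $(1+\delta)$-Lipschitz map on the whole tensor space which fixes all tensors of rank $r$ and only takes values of rank $\mathcal O(r\delta^{-1}\log^2(2d/\delta))$. A second map is given only a threshold and finds the ranks itself, again with polylogarithmic overhead. It can be evaluated in polynomial time for full tensors, and in time quasi-polynomial in $d$ for tensors in hierarchical format. The evaluation rests on a global optimality theorem for coupled alternating sweeps with the filter of the stable ALS method. Our upper bounds depend on the height of the dimension tree and give no gain for the tensor train tree.

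\smallskip
\noindent\textbf{Keywords.} stability, rank adaption, hierarchical Tucker, Lipschitz continuity, soft thresholding, alternating optimization, convex relaxation

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A69, 47H09, 65F55, 90C26
\end{abstract}

\section{Introduction}

The ranks that a tensor problem requires are rarely known beforehand, so an algorithm has to change them as it runs. Grasedyck and Kr\"amer \cite{GK} observed that alternating least squares is discontinuous at such changes. They called a method \emph{stable} if it induces a continuous map on the whole tensor space, and they built a stable method, SALSA, around the singular value filter $(I+\lambda\Sigma^{-2})^{-1}$. Their evidence for the quality of the resulting ranks is numerical.

This article asks what stability costs. We measure it by a Lipschitz constant and bound the factor by which a stable map has to overestimate the ranks. For matrices there is no such cost, and we begin with that case.

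\subsection{Stable Rank Reduction, from Matrices to Tensors}

Let $d\ge2$ and $\R^\Ind=\R^{n_1}\otimes\dots\otimes\R^{n_d}$. We write $\|\cdot\|$ for the Frobenius norm. For $t\subset\{1,\dots,d\}$, the matricization $X^{(t)}$ has the modes in $t$ as row index and the others as column index. Singular values $\sigma_1\ge\sigma_2\ge\dots$ are continued by zeros.

\begin{definition}[Formats and ranks]
A format is a nonempty family $\K$ of nonempty proper subsets of $\{1,\dots,d\}$, any two of which are nested or disjoint. Its height $h$ is the largest number of sets in a chain $t_1\subsetneq\dots\subsetneq t_h$ in $\K$. We set
\[
\rk(X):=\max_{t\in\K}\rank X^{(t)},\qquad
\T_{\le r}:=\{A\mid \rank A^{(t)}\le r_t\text{ for all }t\in\K\},\quad r\in\N^\K .
\]
\end{definition}

Every format has $|\K|<2d$. The Tucker format has $h=1$. The hierarchical Tucker (HT) format \cite{HK,Gr} on a balanced binary tree has $h=\lceil\log_2d\rceil$, and the tensor train (TT) format \cite{Os} has $h=d-1$.

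\begin{definition}[Stable rank adaption]\label{def:stable}
Let $0\le\delta\le1$, $B\ge1$ and $0<\omega\le1$. A map $T:\R^\Ind\to\R^\Ind$ is a $(\delta,B)$-stable rank adaption with threshold $\omega$ if
\begin{align}
\|T(M)-T(M')\|&\le(1+\delta)\|M-M'\|,\tag{S}\label{S}\\
\|T(M)-A\|&\le(1+\delta)\|M-A\|+\omega\sqrt r,\tag{A}\label{Acc}\\
\rk(T(M))&\le B\,\bigl(r+\|M-A\|^2/\omega^2\bigr)\tag{R}\label{Rk}
\end{align}
for all $M,M'\in\R^\Ind$, all $r\in\N$ and all $A$ with $\|A\|\le1$ and $\rk(A)\le r$. We call $B$ the overhead.
\end{definition}

Suppose that $\|M\|\le1$ and that $M$ has an approximation of rank $r$ with error $\omega\sqrt r$. Then $T(M)$ has error at most $4\omega\sqrt r$ and rank at most $2Br$, although $T$ is not told $r$. A small $\delta$ matters because $T$ can then be inserted into a contractive iteration without destroying its convergence (Section \ref{sec:cons}).

\begin{example}[Hard and soft thresholding]
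The truncated SVD is discontinuous, as the matrices $\diag(1+\varepsilon,1)$ and $\diag(1,1+\varepsilon)$ show. Replacing each singular value $\sigma$ of a matrix by $\max(\sigma-\omega,0)$ is a $(0,1)$-stable rank adaption. For tensors, Bachmayr and Schneider \cite{BS} apply this operation to one matricization after the other. Each application shrinks the dominant part of the tensor again, so \eqref{Acc} forces thresholds of order $\omega/d$. With threshold $\omega/(2d)$, Lemma \ref{lem:soft} shows that the map is $(0,4d^2)$-stable.
\end{example}

\subsection{Main Results}

No other nonexpansive map avoids a polynomial loss.

\begin{theorem}[Lower bound on the overhead]\label{thm:lower}
Let $\K$ consist of intervals, and let each pair $\{2j-1,2j\}$ be separated by some $t\in\K$. This covers the Tucker, HT and TT formats. Let all $n_\mu\ge d$ and $\omega\le1/(4d)$. Then every $(\delta,B)$-stable rank adaption with threshold $\omega$ has
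\[
B\ \ge\ 10^{-6}\min(d,\,1/\delta).
\]
In particular, $B\ge10^{-6}d$ if $\delta=0$. The proximal map of a convex penalty can thus not satisfy \eqref{Acc} with $\delta=0$ and \eqref{Rk} with smaller overhead.
\end{theorem}

Our main result is that any $\delta>0$ removes this loss on trees of logarithmic height. We count real arithmetic operations and allow SVDs at polynomial cost.

\begin{theorem}[Stable rank adaption]\label{thm:adapt}
There is an absolute constant $C$ with the following property. For every format, all mode sizes and all $\delta,\omega\in(0,1]$, there is a $(\delta,B)$-stable rank adaption $T_\omega$ with threshold $\omega$ and
\[
B=C\,\delta^{-2}h^3\log^4\frac{8d}{\delta\omega^2}.
\]
For $\|M\|\le1$ and $\varepsilon\in(0,1]$, a tensor within distance $\varepsilon$ of $T_\omega(M)$ can be computed
\begin{enumerate}
\item[(i)] in time polynomial in $|\Ind|$, $d$, $1/\delta$, $1/\omega$ and $1/\varepsilon$, if $M$ is given by its entries;
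\item[(ii)] in time $\operatorname{poly}(s)\cdot\exp\bigl(\mathcal O(\delta^{-1}h^2\log^4\frac{2d}{\delta\omega\varepsilon})\bigr)$, if $\K$ is a binary dimension tree and $M$ is given by an HT representation of size $s$.
\end{enumerate}
\end{theorem}

If the ranks are prescribed, the bias can be removed and the overhead is smaller. For this variant we make no claim of efficiency.

\begin{theorem}[Stable truncation for prescribed ranks]\label{thm:fixed}
For every format, all mode sizes, all $r\in\N^\K$ and all $\delta\in(0,1]$, there is a $(1+\delta)$-Lipschitz map
\[
T:\R^\Ind\to\T_{\le R},\qquad R_t\le\frac{9h}{\delta}\Bigl\lceil\log_2\frac{12d}{\delta}\Bigr\rceil\,r_t,
\]
with $T(A)=A$ for all $A\in\T_{\le r}$. Consequently, $\|M-T(M)\|\le(2+\delta)\dist(M,\T_{\le r})$.
\end{theorem}

The factor $1/\delta$ is necessary here already for matrices (Remark \ref{rem:matrix}). For balanced trees, Theorem \ref{thm:fixed} is therefore sharp up to logarithms.

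\subsection{Relation to Other Rank Reduction Methods}

The hierarchical SVD \cite{Gr} and the TT-SVD \cite{Os} are quasi-optimal with a constant of order $\sqrt d$, and they are discontinuous. Cedillo Vayson de Pradenne and Cotler \cite{CC} recently removed the dependence on $d$ by a shrinkage in the spirit of Frequent Directions \cite{Li}. With TT-rank $R$, their squared error is at most $(R+1)/(R+1-r)$ times the best one of rank $r$, and their procedure extends to trees. For a single approximation this is better than our bounds. It does not, however, bound the distance between two outputs.

To our knowledge, the only reduction with a Lipschitz constant near one and with rank guarantees is the soft thresholding of \cite{BS}. It underlies current rank-adaptive solvers and time integrators \cite{BJSV}. We reduce its overhead from polynomial to polylogarithmic in $d$ on balanced trees, and we show that this requires giving up exact nonexpansiveness. Sums of nuclear norms are known to be suboptimal for tensor recovery \cite{MHWG}. Theorem \ref{thm:lower} concerns a different defect, and it applies to all convex penalties. Kr\"amer \cite{Kr} relates SALSA to reweighted least squares for a log-det functional and proves results on its stationary points and global minimizers. In Section \ref{sec:global} we compute global optima of a related functional.

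Two of our tools have clear precedents. The implicit step in Section \ref{sec:step} is a regularization of Lasry--Lions type \cite{LL}. For scalars it corresponds to firm thresholding \cite{GB}, and for matrices to the convex envelope of Larsson and Olsson \cite{LO}. Such a step produces averages of low rank tensors. The new point is that repeating it makes the singular values of all matricizations decay exponentially. The coupled chain in Section \ref{sec:global} adapts spatial coupling from coding theory \cite{KRU,YJNP} to the order of symmetric matrices.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:lower} proves the lower bound. Section \ref{sec:step} constructs one stable step for disjoint groups of modes, and Section \ref{sec:tree} assembles such steps along the tree. Section \ref{sec:global} treats the evaluation. Section \ref{sec:cons} gives consequences for iterative methods and for completion.

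\section{Nonexpansive Maps and Their Limits}\label{sec:lower}

Let $S_{t,\tau}$ replace each singular value $\sigma$ of $X^{(t)}$ by $\max(\sigma-\tau,0)$. The first two of the following facts are from \cite{BS}.

\begin{lemma}[Soft thresholding]\label{lem:soft}
Let $t\in\K$ and $0\le\tau\le\tau'$.
\begin{enumerate}
\item[(a)] $S_{t,\tau}$ is nonexpansive.
\item[(b)] $S_{t,\tau}$ increases no singular value of any matricization $s\in\K$.
\item[(c)] If at most $k$ singular values of $X^{(t)}$ exceed $\tau$, then $\rank S_{t,\tau}(X)^{(t)}\le k$ and $\|S_{t,\tau}(X)-S_{t,\tau'}(X)\|\le\sqrt k\,(\tau'-\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map is the proximal map of a nuclear norm, which gives (a). Its action on $X$ can be written as a linear contraction on the modes in $t$, and also as one on the modes outside $t$. One of these two sets lies within $s$ or within its complement, which gives (b). Part (c) is immediate.
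\end{proof}

The idea of the lower bound is as follows. A rank adaption must push against noise of high rank, at whichever pair of modes the noise sits. If $T$ is nonexpansive, then $I-T$ is monotone, so the push persists against a large rank one signal at the same pair. A tensor of rank four can carry such a signal at $d/2$ pairs at once.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $B<10^{-6}\min(d,1/\delta)$. Put $p:=\lfloor d/2\rfloor$ and $n:=\lceil576B\rceil\le577B$, so that
\begin{equation}\label{eq:contra}
64n<p,\qquad 512\,\delta n\le1 .
\end{equation}
Choose orthonormal vectors $e_0,\dots,e_n$ in each mode. For $j\le p$ and $1\le a\le n$, let $E_{j,a}$ be the elementary tensor with $e_a$ in the modes $2j-1,2j$ and $e_0$ in all others. These tensors are orthonormal. Draw $a_1,\dots,a_p$ independently and uniformly from $\{1,\dots,n\}$. With $\beta:=64\omega\sqrt n$ and $E_j:=E_{j,a_j}$, define
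\[
A:=\beta\sum_{j=1}^pE_j,\qquad A_j:=A-\beta E_j,\qquad N_j:=\frac{\omega}{\sqrt n}\sum_{a=1}^nE_{j,a},\qquad M_j:=A_j+N_j .
\]
Then $\|N_j\|=\omega$ and $\|A_j\|\le\|A\|\le8\omega p\le1$. For an interval $t$, the pairs inside $t$ together contribute rank at most one to $A^{(t)}$, and so do the pairs outside $t$. At most two pairs are split. Hence $\rk(A),\rk(A_j)\le4$.

Let $V:=I-T$. By \eqref{Acc},
\[
\|V(A)\|\le2\omega,\qquad\|T(M_j)-A_j\|\le4\omega,\qquad\|V(M_j)\|\le5\omega .
\]
Take $t\in\K$ separating the $j$-th pair. By \eqref{Rk}, the matrix $(T(M_j)-A_j)^{(t)}$ has rank at most $5B+4\le9B$, and thus nuclear norm at most $12\omega\sqrt B$. The spectral norm of $N_j^{(t)}$ is $\omega/\sqrt n$. Therefore
\[
\ip{V(M_j)}{N_j}=\omega^2-\ip{T(M_j)-A_j}{N_j}\ge\omega^2\bigl(1-12\sqrt{B/n}\bigr)\ge\omega^2/2 .
\]
Since $M_j$ does not depend on $a_j$, it follows that $\Ex\ip{V(M_j)}{E_j}\ge\omega/(2\sqrt n)$.

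By \eqref{S}, we have $\ip{V(A)-V(M_j)}{A-M_j}\ge-\delta\|A-M_j\|^2$. Here $A-M_j=\beta E_j-N_j$ has squared norm at most $\beta^2+\omega^2$. Using \eqref{eq:contra}, we get
\[
\ip{V(A)-V(M_j)}{E_j}\ \ge\ -\frac{7\omega^2+\delta(\beta^2+\omega^2)}{\beta}\ \ge\ -\frac{8\omega^2}{\beta}-\delta\beta\ \ge\ -\frac{\omega}{4\sqrt n}.
\]
Summing over $j$ yields
\[
\frac{p\,\omega}{4\sqrt n}\ \le\ \Ex\Bigl\langle V(A),\sum_jE_j\Bigr\rangle\ \le\ 2\omega\sqrt p .
\]
This means $p\le64n$ and contradicts \eqref{eq:contra}.
\end{proof}

\begin{remark}[Prescribed ranks]\label{rem:matrix}
Let $T$ be $(1+\delta)$-Lipschitz on $\R^{2R\times2R}$, fix all matrices of rank at most $r\le R$, and take values of rank at most $R$. Let $A$ be $2R/r$ times the projector onto $r$ random coordinates. Then $\Ex A=I$ and $v:=\Ex\|A-I\|^2\le4R^2/r$. Hence
\[
R+v\le\|T(I)-I\|^2+v=\Ex\|T(I)-A\|^2\le(1+3\delta)v ,
\]
which gives $R\ge r/(12\delta)$.
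\end{remark}

\section{A Stable Step for Disjoint Groups of Modes}\label{sec:step}

Treating matricizations one at a time multiplies their Lipschitz constants. We instead treat a whole family $\A\subset\K$ of pairwise disjoint sets through a single convex function.

For a tuple $F=(F_t)_{t\in\A}$ of symmetric matrices, let $Q_F$ be the operator on $\R^\Ind$ that applies $F_t$ to the modes in $t$, for each $t\in\A$, and the identity to all remaining modes. Then
\[
(Q_FY)^{(t)}=F_t\,Y^{(t)}\,Q_F^{\setminus t},
\]
where $Q_F^{\setminus t}$ is the tensor product of the other factors. We write $\preceq$ for the order of symmetric matrices.

We use Danskin's formula \cite[Section D.4.4]{HL}: for a maximum of smooth convex functions over a compact parameter set, with values and gradients depending continuously on the parameter, the subdifferential is the convex hull of the gradients at the maximizers. Convex combinations over maximizers are written as expectations $\Ex$.

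\subsection{The Implicit Step}

Let $\psi:\R^\Ind\to\R$ be convex and $c>0$. Given $M$, let $Y$ be the unique minimizer of
\begin{equation}\label{eq:prox}
\psi(Y)+\tfrac c2\|Y\|^2-(1+c)\ip MY ,
\end{equation}
and define the step $\mathcal S(M):=X:=(1+c)M-cY$. The optimality condition is $X\in\partial\psi(Y)$.

\begin{lemma}[Stability of the step]\label{lem:step}
The map $\mathcal S$ is $(1+c)$-Lipschitz. If $X^{(t)}=Y^{(t)}\Theta$ for a set $t$ and a matrix $0\preceq\Theta\preceq I$, then
\begin{equation}\label{eq:phi}
X^{(t)}=M^{(t)}\varphi(\Theta),\qquad\varphi(\theta):=\frac{(1+c)\,\theta}{\theta+c}\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
For two inputs, monotonicity of $\partial\psi$ gives $\ip{X-X'}{Y-Y'}\ge0$. Hence
\[
(1+c)\|M-M'\|=\|(X-X')+c(Y-Y')\|\ge\|X-X'\| .
\]
The second claim follows from $(1+c)M^{(t)}=Y^{(t)}(\Theta+cI)$.
\end{proof}

We need functions $\psi$ for which such a matrix $\Theta$ exists at every $t\in\A$ and has few large eigenvalues. We give one for each of Theorems \ref{thm:fixed} and \ref{thm:adapt}.

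\subsection{Projectors of Prescribed Rank}

For $r\in\N^\K$, let
\begin{equation}\label{eq:hard}
\psi(Y):=\tfrac12\max\bigl\{\|Q_PY\|^2\bigm|P_t\text{ orthogonal projector},\ \rank P_t\le r_t,\ t\in\A\bigr\}.
\end{equation}

\begin{lemma}[Step with projectors]\label{lem:hard}
The step defined by \eqref{eq:hard} fixes every $A\in\T_{\le r}$. For every $M$ we have $X=(\Ex\,Q_P)Y$, and for each $t\in\A$ there is $0\preceq\Theta_t\preceq I$ with $X^{(t)}=Y^{(t)}\Theta_t$ and $\tr\Theta_t\le r_t$.
\end{lemma}

\begin{proof}
For $A\in\T_{\le r}$, the projectors onto the column spaces of the $A^{(t)}$ are maximizers and satisfy $Q_PA=A$. So $A\in\partial\psi(A)$, and the input $M=A$ gives $X=Y=A$.

In general, $X=\Ex\,Q_PY$ by Danskin's formula. Fix a maximizer $P$ and a set $t\in\A$, and let $Z:=Y^{(t)}Q_P^{\setminus t}$. Let $\widetilde P$ be the orthogonal projector onto the row space of $P_tZ$. It has rank at most $r_t$ and satisfies $Q_P^{\setminus t}\widetilde P=\widetilde P$. The orthogonal projector $P'$ onto the column space of $Z\widetilde P$ is an admissible replacement for $P_t$, so
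\[
\|Z\widetilde P\|=\|P'Z\widetilde P\|\le\|P'Z\|\le\|P_tZ\|=\|P_tZ\widetilde P\| .
\]
Thus $Z\widetilde P=P_tZ\widetilde P=P_tZ$, which reads $Y^{(t)}\widetilde P=(Q_PY)^{(t)}$. Now take $\Theta_t:=\Ex\widetilde P$.
\end{proof}

\subsection{Filters with a Price}

We now replace the projectors by matrices $0\preceq F_t\prec I$ and the rank bounds by a cost. Let
\[
g(x):=-\log(1-x)-x\ \ge\ x^2/2,\qquad0\le x<1 .
\]
For prices $\lambda_t>0$, define
\begin{equation}\label{eq:J}
J(F):=\ip Y{Q_FY}-\sum_{t\in\A}\lambda_t\tr g(F_t),\qquad G_t(F):=Y^{(t)}Q_F^{\setminus t}(Y^{(t)})^T .
\end{equation}
The first term of $J$ equals $\tr(F_tG_t(F))$ for each $t$. For $G\succeq0$, the function $F\mapsto\tr(FG)-\lambda\tr g(F)$ is strictly concave with gradient $G-\lambda F(I-F)^{-1}$. Its unique maximizer is
\begin{equation}\label{eq:filter}
F=G(G+\lambda I)^{-1}.
\end{equation}
For $G=\Sigma^2$, this is the filter $(I+\lambda\Sigma^{-2})^{-1}$ of \cite{GK}.

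The function $\Psi(Y,\lambda):=\frac12\max_FJ(F)$ is jointly convex in $(Y,\lambda)$. Since $g(x)\to\infty$ as $x\to1$, the maximum can locally be restricted to a compact set, so Danskin's formula applies. In order to control every single rank, we let the groups compete for a common budget $\Lambda>0$:
\begin{equation}\label{eq:soft}
\psi(Y):=\min_{\lambda\in\mathcal L}\Psi(Y,\lambda),\qquad
\mathcal L:=\Bigl\{\lambda\in\R^\A\Bigm|\lambda_t\ge\Lambda/d,\ \sum_t\lambda_t\le2\Lambda\Bigr\}.
\end{equation}
This $\psi$ is convex. It satisfies $\psi\ge0=\psi(0)$, so $\mathcal S(0)=0$.

\begin{lemma}[Step with filters]\label{lem:filter}
For the step defined by \eqref{eq:soft} we have $X=(\Ex\,Q_F)Y$, and for each $t\in\A$ there is $0\preceq\Theta_t\preceq I$ with $X^{(t)}=Y^{(t)}\Theta_t$. If $\|A\|\le1$, $\rk(A)\le r$ and $0<\alpha<1/d$, then
\begin{equation}\label{eq:energy}
\|X-A\|^2+\frac{c\Lambda}2\|\Theta_t\|^2\le(1+c)\|M-A\|^2+c\,b,\qquad b:=\frac{d\alpha}{1-d\alpha}+2\Lambda r\log\frac1\alpha .
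\end{equation}
\end{lemma}

\begin{proof}
\emph{1. Optimality.} Minimize \eqref{eq:prox} jointly over $(Y,\lambda)$. The optimality condition provides a convex combination of maximizers $F$ of $J$ with two properties. First, $X=\Ex\,Q_FY$. Second, with $\gamma_t:=\Ex\tr g(F_t)$, the vector $\lambda$ maximizes $\sum_s\lambda_s\gamma_s$ over $\mathcal L$. For each $t$, the set $\mathcal L$ contains a vector with $t$-th entry $\Lambda$. Hence
\begin{equation}\label{eq:up}
2\Psi(Y,\lambda)=\ip YX-\sum_s\lambda_s\gamma_s\le\ip YX-\Lambda\gamma_t .
\end{equation}

\emph{2. The matrices $\Theta_t$.} Fix a maximizer $F$ and let $H:=(Q_F^{\setminus t})^{1/2}$ and $Z:=Y^{(t)}H$. By \eqref{eq:filter}, $F_t=ZZ^T(ZZ^T+\lambda_tI)^{-1}$. So $(Q_FY)^{(t)}=F_tZH=Y^{(t)}\Theta$ with
\[
\Theta:=H\,\bigl[Z^T(ZZ^T+\lambda_tI)^{-1}Z\bigr]\,H .
\]
The bracket has the same nonzero eigenvalues as $F_t$, and $0\preceq H\preceq I$. Thus $0\preceq\Theta\preceq I$ and $\|\Theta\|^2\le\|F_t\|^2\le2\tr g(F_t)$. For $\Theta_t:=\Ex\,\Theta$, convexity gives $\|\Theta_t\|^2\le2\gamma_t$.

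\emph{3. Comparison with $A$.} Let $P_s$ project onto the column space of $A^{(s)}$. We test $J$ with $F_s=(1-\alpha)P_s$ and write $\vartheta:=(1-\alpha)^{|\A|}\ge1-d\alpha$. The cost is at most $2\Lambda r\log(1/\alpha)$, and
\[
2\ip YA=2\ip{Q_PY}A\le\vartheta\|Q_PY\|^2+\|A\|^2/\vartheta .
\]
Therefore $2\Psi(Y,\lambda)\ge2\ip YA-\|A\|^2-b$. We also have $\|X\|^2\le\ip YX$, because $0\preceq\Ex\,Q_F\preceq I$. Together with \eqref{eq:up}, these give
\[
\Lambda\gamma_t-b\le2\ip Y{X-A}-\|X\|^2+\|A\|^2=2\ip{Y-X}{X-A}+\|X-A\|^2 .
\]
Multiply by $c$, insert $c(Y-X)=(1+c)(M-X)$, and use $2\ip{M-X}{X-A}\le\|M-A\|^2-\|X-A\|^2$. This proves \eqref{eq:energy}.
\end{proof}

\section{From One Level to the Whole Tree}\label{sec:tree}

Let $\A_j$ consist of those $t\in\K$ for which the longest chain in $\K$ with largest element $t$ has $j$ sets. Then $\K=\A_1\cup\dots\cup\A_h$, and the sets in each level $\A_j$ are pairwise disjoint. If $s\in\A_i$, $t\in\A_j$ and $i<j$, then $s\subset t$ or $s\cap t=\emptyset$. Both theorems use Algorithm \ref{alg:main} with the parameters
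\begin{equation}\label{eq:par}
m:=\Bigl\lceil\log_2\frac{12d}\delta\Bigr\rceil,\qquad q:=\Bigl\lceil\frac{3hm}\delta\Bigr\rceil,\qquad c:=\frac1q,\qquad L:=(1+c)^{hm}\le e^{\delta/3}\le1+0.4\,\delta .
\end{equation}

\begin{algorithm}[ht]
\caption{Stable Rank Reduction}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE tensor $M$, a function $\psi$ for each level, thresholds $\tau_t$
\STATE set $X:=M$
\FOR{$j=1,\dots,h$}
\STATE repeat $m$ times: $X:=\mathcal S(X)$, using the step for $\A=\A_j$
\ENDFOR
\STATE for each $t\in\K$, in a fixed order, set $X:=S_{t,\tau_t}(X)$
\end{algorithmic}
\end{algorithm}

Let $X_0=M,X_1,\dots,X_{hm}$ be the tensors produced before the last line. By Lemma \ref{lem:step}, each is an $L$-Lipschitz function of $M$. The next lemma shows that the thresholds in the last line can be taken very small.

\begin{lemma}[Exponential decay]\label{lem:decay}
Let $t\in\A_j$ and $k\in\N$. Assume that in each of the $m$ steps for $\A_j$, the $k$ largest singular values of $\Theta_t$ have mean at most $1/(q+2)$. If $\rank A^{(t)}\le r$ and $\|X_i-A\|\le\eta$ for all $i$, then
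\[
\sigma_{r+2k-1}\bigl(X_{hm}^{(t)}\bigr)\le2^{-m}\eta/\sqrt k .
\]
\end{lemma}

\begin{proof}
We use the standard inequalities \cite[Section 3.3]{HJ}
\[
\prod_{i\le k}\sigma_i(UV)\le\prod_{i\le k}\sigma_i(U)\sigma_i(V),\qquad\sigma_{i+k-1}(UV)\le\sigma_i(U)\,\sigma_k(V).
\]
Let $U$ be the matricization at $t$ of the tensor that enters level $j$. By \eqref{eq:phi}, the tensor that leaves this level has matricization $UV$, where $V$ is a product of $m$ matrices $\varphi(\Theta_t)$.

The function $\varphi$ is increasing and concave, and $\varphi(1/(q+2))=1/2$. By the inequality of arithmetic and geometric means, the product of the $k$ largest singular values of each factor is at most $2^{-k}$. The first inequality then gives $\sigma_k(V)\le2^{-m}$. Since $U$ is within distance $\eta$ of a matrix of rank at most $r$, we have $\sigma_{r+k}(U)\le\eta/\sqrt k$. The second inequality gives the claimed bound for $UV$.

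It remains to check that a step on a higher level increases no singular value at $t$. If $t$ is contained in a set $u$ of that level, then $\Theta_u$ acts only on modes outside $t$. Otherwise $t$ is disjoint from all sets of that level, and the averaged operator $\Ex\,Q_P$ or $\Ex\,Q_F$ acts only on modes outside $t$. In both cases $X^{(t)}=Y^{(t)}\Theta$ for some $0\preceq\Theta\preceq I$. By \eqref{eq:phi}, the step multiplies the matricization at $t$ by a contraction.
\end{proof}

\subsection{Prescribed Ranks}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Use \eqref{eq:hard} on every level and set
\[
k_t:=(q+2)r_t,\qquad R_t:=r_t+2k_t,\qquad\tau_t(M):=2^{-m}L\,\dist(M,\T_{\le r})/\sqrt{k_t}.
\]
Since $m\ge3$, we have $R_t\le(6hm/\delta+7)r_t\le9hm\,r_t/\delta$. If $M\in\T_{\le r}$, all steps fix $M$ and all thresholds vanish, so $T(M)=M$.

\emph{Ranks.} Let $A$ be a best approximation of $M$ in the closed set $\T_{\le r}$. The steps fix $A$, so $\|X_i-A\|\le L\dist(M,\T_{\le r})$. As $\tr\Theta_t\le r_t$, Lemma \ref{lem:decay} applies with $k=k_t$. Hence at most $R_t$ singular values of $X_{hm}^{(t)}$ exceed $\tau_t(M)$. By Lemma \ref{lem:soft}(b), this remains true throughout the last line. So $T(M)\in\T_{\le R}$.

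\emph{Lipschitz constant.} Take $M,M'$ with $\dist(M,\T_{\le r})\le\dist(M',\T_{\le r})$. Let $X,X'$ be the corresponding tensors just before the thresholding at $t$, and let $\tau\le\tau'$ be their thresholds. Lemma \ref{lem:soft}(a),(c) and $R_t\le3k_t$ give
\[
\|S_{t,\tau}(X)-S_{t,\tau'}(X')\|\le\|X-X'\|+\sqrt{R_t}\,(\tau'-\tau)\le\|X-X'\|+\sqrt3\,2^{-m}L\,\|M-M'\| .
\]
There are fewer than $2d$ thresholdings. So the Lipschitz constant of $T$ is at most
\[
L\,(1+2\sqrt3\,d\,2^{-m})\le e^{\delta/3}(1+0.29\,\delta)\le e^{0.63\,\delta}\le1+\delta .
\]
Finally, $\|M-T(M)\|\le\|M-A\|+\|T(A)-T(M)\|\le(2+\delta)\|M-A\|$.
\end{proof}

\subsection{Unknown Ranks}

\begin{proof}[Proof of Theorem \ref{thm:adapt}, except for (i) and (ii)]
Use \eqref{eq:soft} on every level and set
\[
\alpha:=\frac{\delta\omega^2}{8d},\qquad\ell:=\log\frac1\alpha,\qquad\Lambda:=\frac{\omega^2}{8\delta\ell},\qquad\tau_t:=\frac\omega{4d}.
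\]
The thresholds do not depend on $M$. So the resulting map $T_\omega$ is $L$-Lipschitz, which proves \eqref{S}.

Let $\|A\|\le1$ and $\rk(A)\le r$. Write $\eta_i:=\|X_i-A\|$ and $\rho:=r+\eta_0^2/\omega^2$. In \eqref{eq:energy} we have
\[
b\le\frac{\omega^2}7+\frac{\omega^2r}{4\delta}\le\frac{\omega^2r}{2\delta}.
\]
Adding $b$ to both sides of \eqref{eq:energy} gives $\eta_i^2+b+\frac{c\Lambda}2\|\Theta_t\|^2\le(1+c)(\eta_{i-1}^2+b)$. By induction, in every step
\begin{equation}\label{eq:total}
\eta_i^2+\frac{c\Lambda}2\|\Theta_t\|^2\le L\eta_0^2+(L-1)b\le L\eta_0^2+\frac{\omega^2r}4\le\frac32\,\omega^2\rho .
\end{equation}
In particular, $\eta_{hm}\le(1+\delta)\eta_0+\omega\sqrt r/2$. The last line of Algorithm \ref{alg:main} is nonexpansive. By Lemma \ref{lem:soft}, it moves $A$ by at most $2d\sqrt r\cdot\omega/(4d)=\omega\sqrt r/2$. This proves \eqref{Acc}.

From \eqref{eq:total} we also obtain $\|\Theta_t\|^2\le24\,q\delta\ell\rho$. Let $k:=\lceil24(q+2)^2q\delta\ell\rho\rceil\ge6\rho$. The $k$ largest singular values of $\Theta_t$ have mean at most $\|\Theta_t\|/\sqrt k\le1/(q+2)$. Lemma \ref{lem:decay} with $\eta^2=\frac32\omega^2\rho$ yields
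\[
\sigma_{r+2k-1}\bigl(X_{hm}^{(t)}\bigr)\le2^{-m}\omega/2<\tau_t\qquad\text{for all }t\in\K .
\]
By Lemma \ref{lem:soft}, $\rk(T_\omega(M))\le r+2k$. Since $q\le4hm/\delta$ and $m=\mathcal O(\ell)$, this is $\mathcal O(\delta^{-2}h^3\ell^4\rho)$, which proves \eqref{Rk}.
\end{proof}

\begin{remark}[Tensor trains]
A tensor of TT-rank $r$ has rank at most $r^2$ at every interval. Both theorems thus apply to it with a balanced tree, and return HT ranks $r^2$ times a polylogarithmic factor. For output in the TT format itself we have $h=d-1$ and gain nothing. Lemmas \ref{lem:hard} and \ref{lem:filter} vary the factor at $t$ without affecting the other groups, and this is not possible for nested sets.
\end{remark}

\section{Global Optimization by Coupled Filter Sweeps}\label{sec:global}

Evaluating \eqref{eq:hard} contains the best rank one approximation problem, which is NP-hard \cite{HiL}. The functional $J$ in \eqref{eq:J} is not concave either, and plain alternating maximization can fail: if $|\A|\ge2$, then $F=0$ is always a fixed point. Nevertheless, $J$ can be maximized globally. The reason is that the filter
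\[
G\ \mapsto\ G(G+\lambda I)^{-1}=I-\lambda(G+\lambda I)^{-1}
\]
preserves the order $\preceq$, which the passage to a dominant subspace does not. The maps $F\mapsto Q_F$ and $F\mapsto G_t(F)$ preserve it as well. Tuples of matrices are compared componentwise.

\subsection{The Coupled Chain}

By rescaling $Y$ and $\lambda$, assume $\|Y\|=1$. Then $0\preceq G_t(F)\preceq I$ whenever $0\preceq F\preceq I$. Let $D$ be the sum of the dimensions on which the $F_t$ act. For $p\in\N$, put $W:=p^2D$ and $N:=pW$.

A \emph{chain} is a sequence $\mathbf F=(F^j)_{j\in\mathbb Z}$ of tuples with $F^j=I$ for $j\le0$, with $F^j=0$ for $j>N$, and with $0\preceq F^j\prec I$ in between. We average it over windows of length $W$:
\[
\bar F^i:=\frac1W\sum_{l=0}^{W-1}F^{i+l},\qquad\widehat G_t^j(\mathbf F):=\frac1W\sum_{l=0}^{W-1}G_t(\bar F^{j-l}).
\]
For $z\ge0$, the sweep $\mathcal U_z$ simultaneously replaces all $F_t^j$ with $t\in\A$ and $1\le j\le N$ by
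\[
G(G+\lambda_tI)^{-1},\qquad G:=\widehat G_t^j(\mathbf F)+zI .
\]
Each $\mathcal U_z$ preserves the order of chains. The shift $z$ plays a role similar to the lower limit on the singular values in \cite{GK}.

\begin{algorithm}[ht]
\caption{Coupled Filter Sweeps}\label{alg:chain}
\begin{algorithmic}[1]
\REQUIRE tensor $Y$ with $\|Y\|=1$, prices $\lambda_t>0$, accuracy parameter $p$
\FOR{$\nu=1,\dots,p$}
\STATE start from the chain with $F^j=0$ for $j\ge1$ and apply $N$ sweeps $\mathcal U_{\nu/W}$
\STATE record the tuples $\bar F^i$, $i=1,\dots,N-W+1$
\ENDFOR
\RETURN the tuple with the largest value of $J$ among $0$ and all recorded ones
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global optimality]\label{thm:global}
Algorithm \ref{alg:chain} returns a tuple $F$ with $J(F)\ge\max J-6/p$.
\end{theorem}

\begin{proof}
\emph{1. A functional on chains.} Define
\[
\mathcal G(\mathbf F):=\sum_{i=2-W}^N\ip Y{Q_{\bar F^i}Y},\qquad
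\mathcal C(\mathbf F):=\sum_{j=1}^N\sum_t\lambda_t\tr g(F_t^j),\qquad
\mathcal J_z:=\mathcal G-\mathcal C+z\sum_{j=1}^N\sum_t\tr F_t^j .
\]
Both $\mathcal G$ and $\mathcal C$ are monotone, and $0\le\mathcal G\le2N$. In a single matrix $F_t^j$, the function $\mathcal G$ is affine with gradient $\widehat G_t^j$. By \eqref{eq:filter}, every maximizer of $\mathcal J_z$ is thus a fixed point of $\mathcal U_z$. Maximizers exist, since $g(x)\to\infty$ as $x\to1$. For $\nu=0,\dots,p$, fix a maximizer $\mathbf H_\nu$ of $\mathcal J_{\nu/W}$.

\emph{2. The sweeps end between two maximizers.} Fix $\nu\ge1$ and $z:=\nu/W$. Let $\mathbf F_0,\dots,\mathbf F_N$ be the chains computed for this $\nu$. We claim that
\begin{equation}\label{eq:sandwich}
\mathbf H_{\nu-1}\preceq\mathbf F_N\preceq\mathbf H_\nu .
\end{equation}
The upper bound holds for $\mathbf F_0$ and is preserved by $\mathcal U_z$. For the lower bound, write $\mathbf H:=\mathbf H_{\nu-1}$. We show by induction on $n=0,\dots,N$ that
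\[
F_n^j\succeq H^{j+N-n}\qquad\text{for all }j\in\mathbb Z .
\]
For $n=0$ this follows from the boundary values. Assume it for some $n<N$, and let $s:=N-n-1\ge0$. The claim $F_{n+1}^j\succeq H^{j+s}$ is clear if $j\le0$ or $j+s>N$. Otherwise both $j$ and $j+s$ lie in $\{1,\dots,N\}$, and
\[
\widehat G_t^j(\mathbf F_n)+zI\ \succeq\ \widehat G_t^{j+s+1}(\mathbf H)+zI\ \succeq\ \widehat G_t^{j+s}(\mathbf H)+(z-1/W)I .
\]
The first inequality uses the induction hypothesis. The second holds because two neighboring averages differ in one summand only. Now apply the filter to both ends. Since $\mathbf H$ is a fixed point of $\mathcal U_{z-1/W}$, we obtain $F_{n+1}^j\succeq H^{j+s}$. This proves \eqref{eq:sandwich}.

\emph{3. One value of $\nu$ is good.} The differences $\mathcal G(\mathbf H_\nu)-\mathcal G(\mathbf H_{\nu-1})$ sum to at most $2N$, so one of them is at most $2N/p$. For this $\nu$, \eqref{eq:sandwich} gives
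\[
\mathcal J_0(\mathbf F_N)\ \ge\ \mathcal G(\mathbf H_{\nu-1})-\mathcal C(\mathbf H_\nu)\ \ge\ \mathcal J_0(\mathbf H_\nu)-\frac{2N}p\ \ge\ \max\mathcal J_0-\frac{3N}p .
\]
The last step uses $0\le\mathcal J_z-\mathcal J_0\le zDN\le N/p$.

\emph{4. Back to a single tuple.} Placing a maximizer of $J$ at all positions $1,\dots,N$ shows that $\max\mathcal J_0\ge N\max J-W$. Conversely, fewer than $2W$ of the windows in $\mathcal G$ reach outside $\{1,\dots,N\}$, each of them contributes at most $1$, and $\tr g$ is convex and nonnegative. For the averages of $\mathbf F_N$ we therefore have
\[
\sum_{i=1}^{N-W+1}J(\bar F^i)\ \ge\ \mathcal J_0(\mathbf F_N)-2W\ \ge\ N\max J-3W-\frac{3N}p\ =\ N\Bigl(\max J-\frac6p\Bigr).
\]
The returned tuple $F$ has $J(F)\ge0$, so the left side is at most $NJ(F)$.
\end{proof}

\subsection{Evaluation of the Rank Adaption}

It remains to solve the convex problem \eqref{eq:prox} by means of Theorem \ref{thm:global}. We use the following regret bound \cite[Theorem 2.11]{SS}. Let $f_1,\dots,f_K$ be convex and $\Gamma$-Lipschitz on a compact convex set $\mathcal D$, and let $u_i$ minimize $\sum_{j<i}f_j(u)+\frac{\sqrt K}2\|u\|^2$ over $\mathcal D$. Then
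\begin{equation}\label{eq:regret}
\frac1K\sum_{i=1}^K\bigl(f_i(u_i)-f_i(u)\bigr)\le\frac{\|u\|^2+\Gamma^2}{\sqrt K}\qquad\text{for all }u\in\mathcal D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:adapt}(i) and (ii)]
Every composition of steps in Algorithm \ref{alg:main} is $2$-Lipschitz. So it suffices to evaluate each step to accuracy $\varepsilon/(2hm)$. As $\mathcal S(0)=0$, all inputs then have norm at most $3$. Consider one step, with input $M$. Call a quantity \emph{moderate} if it is bounded by a fixed power of $\kappa:=2d/(\delta\omega\varepsilon)$.

\emph{1. The outer iteration.} We have to minimize
\[
f(Y,\lambda):=\Psi(Y,\lambda)+\tfrac c2\|Y\|^2-(1+c)\ip MY .
\]
The optimal $Y$ equals $(1+c)(cI+\Ex\,Q_F)^{-1}M$. So the minimum is attained in $\mathcal D:=\{\|Y\|\le3(q+1)\}\times\mathcal L$, a set of moderate radius.

In round $i$, let $u_i=(Y_i,\lambda^i)$ be as in \eqref{eq:regret}, and compute $\widetilde Y_i$ with $\|\widetilde Y_i-Y_i\|\le1/K$. Use Algorithm \ref{alg:chain} to find a tuple $F$ that maximizes $J$ at $(\widetilde Y_i,\lambda^i)$ up to an error $1/K$. Let $f_i$ be the function $f$ with the maximum in $\Psi$ replaced by this fixed $F$. Then $f_i$ is convex, $f_i\le f$, and $f(\widetilde Y_i,\lambda^i)\le f_i(\widetilde Y_i,\lambda^i)+1/K$.

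Since $J(F)\ge0$, we have $\tr g(F_t)\le d\|\widetilde Y_i\|^2/\Lambda$. So all $f_i$ have a moderate Lipschitz constant within distance $1$ of $\mathcal D$. By \eqref{eq:regret} and convexity, the mean of the pairs $(\widetilde Y_i,\lambda^i)$ minimizes $f$ up to a moderate multiple of $K^{-1/2}$. The function \eqref{eq:prox} is $c$-strongly convex. Hence, for a moderate $K$, the mean of the $\widetilde Y_i$ determines $\mathcal S(M)$ to the required accuracy.

\emph{2. The iterates.} Each $f_i$ is a quadratic in $Y$ plus a linear function of $\lambda$. So $\lambda^i$ is a Euclidean projection onto the simplex $\mathcal L$. Moreover $Y_1=0$ and
\[
Y_i=(1+c)(c_iI+\bar Q)^{-1}M=\frac{1+c}{1+c_i}\sum_{l\ge0}\Bigl(\frac{I-\bar Q}{1+c_i}\Bigr)^lM,\qquad c_i:=c+\frac{\sqrt K}{i-1},
\]
where $\bar Q$ is the mean of the operators $Q_F$ found so far. We obtain $\widetilde Y_i$ by cutting off the series after $\mathcal O(q\log\kappa)$ terms. For full tensors, all of these operations have polynomial cost. This proves (i).

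\emph{3. Hierarchical input.} Orthogonalize the HT representation of $M$, and let $U_t$ be the space spanned by its basis at $t\in\A$. If the columns of each $Y^{(t)}$ lie in $U_t$, then by \eqref{eq:filter} all maximizers of $J$ are supported on these spaces. So the whole computation can be carried out in the coordinates of the $U_t$. Then $D$ is at most the sum of the representation ranks, an operator $Q_F$ does not increase these ranks, and $G_t(F)$ is obtained by contractions of polynomial cost.

Expanding the truncated series writes the output of the step as a linear combination of $\exp(\mathcal O(q\log^2\kappa))$ tensors, each obtained from $M$ by a tensor product of matrices on the $U_t$. So one step increases the representation ranks by at most this factor. Over $hm$ steps the factor is
\[
\exp\bigl(\mathcal O(hmq\log^2\kappa)\bigr)=\exp\bigl(\mathcal O(\delta^{-1}h^2\log^4\kappa)\bigr).
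\]
The final thresholding has polynomial cost in the HT format \cite[Remark 3.1]{BS}. This proves (ii).
\end{proof}

\section{Consequences for Iterative Methods and Completion}\label{sec:cons}

Any contractive iteration, such as a Richardson iteration for an elliptic problem, can now be made rank-adaptive without losing global convergence. The argument is that of \cite[Lemma 4.1]{BS}.

\begin{corollary}[A globally convergent rank-adaptive method]
Let $\Phi:\R^\Ind\to\R^\Ind$ have Lipschitz constant $\varrho<1$ and fixed point $M$ with $\|M\|\le1$. Take $T_\omega$ and $B$ from Theorem \ref{thm:adapt} with $\delta=(1-\varrho)/2$. From every starting tensor, the iteration $X\mapsto T_\omega(\Phi(X))$ converges with rate $(1+\varrho)/2$ to the same limit $X_\omega$. For every $r\in\N$ such that $M$ is within distance $\omega\sqrt r$ of a tensor of rank at most $r$,
\[
\|X_\omega-M\|\le\frac{8\,\omega\sqrt r}{1-\varrho},\qquad\rk(X_\omega)\le\frac{82\,B\,r}{(1-\varrho)^2}.
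\]
\end{corollary}

\begin{proof}
The iteration has Lipschitz constant $(1+\delta)\varrho\le(1+\varrho)/2$. Let $A$ be a best approximation of $M$ with $\rk(A)\le r$. Then $\|A\|\le1$, and \eqref{Acc} gives $\|T_\omega(M)-M\|\le4\omega\sqrt r$. Hence
\[
\|X_\omega-M\|\le\tfrac{1+\varrho}2\|X_\omega-M\|+4\omega\sqrt r ,
\]
which is the first bound. It implies $\|\Phi(X_\omega)-A\|\le9\omega\sqrt r/(1-\varrho)$, and \eqref{Rk} gives the second.
\end{proof}

Gradient steps for completion are not strict contractions, so this corollary does not cover them. For completion we obtain an existence statement: a reconstruction map can be stable on all data and have low ranks, at nearly the best possible Lipschitz constant.

\begin{corollary}[Stable completion maps]
Let $\mathcal M\subset\T_{\le r}$ and $P\subset\Ind$ satisfy $\|A-A'\|\le\Gamma\,\|(A-A')|_P\|$ for all $A,A'\in\mathcal M$. With $R$ as in Theorem \ref{thm:fixed}, there is a $(1+\delta)\Gamma$-Lipschitz map $\R^P\to\T_{\le R}$ that sends $A|_P$ to $A$ for every $A\in\mathcal M$.
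\end{corollary}

\begin{proof}
By Kirszbraun's theorem \cite{Ki}, a Lipschitz map from a subset of a Euclidean space into another one extends to the whole space with the same constant. Extend $A|_P\mapsto A$ in this way and compose it with $T$.
\end{proof}

\section{Conclusions}

The cost of stable rank adaption changes abruptly at Lipschitz constant one. Nonexpansive maps, including those obtained from convex relaxations, must overestimate the ranks by a factor of at least order $d$. On balanced trees, any larger constant permits a polylogarithmic factor. The filter of \cite{GK} turns out to have a second use besides continuity: it preserves the order of matrices, and this makes the underlying nonconvex problem globally solvable.

Our complexity bounds are theoretical, and we have not attempted an implementation. We do not know whether polylogarithmic overhead is possible for output in the TT format, or whether the evaluation for hierarchical input can be made polynomial in $d$.

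\end{document}
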